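\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,mathrsfs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\Ln}{\mathscr{L}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Optimal Resampling for Inexactly Twisted Particle Filters in Models with Random-walk Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With optimal twisting functions, a twisted particle filter returns the marginal likelihood of a state-space model exactly, whichever unbiased resampling scheme it uses. We determine what is left of this property when the twisting functions are only correct to within a factor $e^\delta$, $\delta\le1$. We treat models in which the log-likelihood of the future measurements, evaluated along a smoothing trajectory, moves like a random walk with total variance $\Sigma^2$. With $n$ particles and $\Sigma$ large compared with $\log n$, no choice of proposals and unbiased resampling brings the worst-case Kullback--Leibler noise of the estimate below order $\delta^2\Sigma^2/\log^2n$. A new linear-time scheme, band resampling, attains this order when $\Sigma^2$ is proportional to the time horizon $t$ and the smoothing transitions have bounded $\chi^2$-divergence from the proposals. For large $\delta\Sigma$ the number of particles needed is then $\exp(\Theta(\delta\Sigma))$, which is exponential in the standard deviation of the information rather than its mean. In a delayed-measurement example with bootstrap proposals we find the exact leading constant for small $\delta$. In that example, for large $\delta^2t$, multinomial and systematic resampling need $\exp(\Omega(t))$ particles, the best scheme that reads only the weights needs $\exp(\Theta(\delta^2t))$, and the best unbiased scheme needs $\exp(\Theta(\delta\sqrt t))$. An auxiliary particle filter built from the same functions needs $O(\delta^2t)$.
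\end{abstract}

\begin{IEEEkeywords}
Twisted particle filter, resampling, marginal likelihood, lower bound, particle MCMC.
\end{IEEEkeywords}

\section{Introduction}

Bayesian calibration of a state-space model by particle Markov chain Monte Carlo (PMCMC) \cite{adh} calls for an unbiased estimate of the marginal likelihood at every iteration. The cost is governed by the number $n$ of particles at which this estimate becomes reliable. Whiteley and Lee \cite{wl} proposed to lower that number by changing the law of the whole particle system with a sequence of twisting functions, and correcting the estimate for the change.

Ala-Luhtala, Whiteley, Heine and Pich\'e \cite{awhp} extended the construction from multinomial resampling to general unbiased resampling. They proved that the estimate remains unbiased, and that the optimal twisting functions make it exact for every $n$ and every such scheme. The optimal functions must be approximated in practice. With approximations from extended Kalman filters they measured speed-ups of three to five, and they found systematic resampling somewhat better than multinomial. The choice of scheme therefore matters only when the twisting is inexact, and their framework raises the question of how much can be gained by making this choice as well as possible.

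Existing theory does not answer that question. The bound in \cite[Prop.~5]{wl} gives a variance growth rate of order $1/n$, but for multinomial resampling and under strong mixing, so that the present state has a bounded influence on the likelihood of the future. Later work carries twisting to other particle systems \cite{pj,ning}. A different use of the same functions is to change the proposals and weights of all particles, as in the $\psi$-auxiliary particle filter ($\psi$-APF) \cite{gjl} and controlled sequential Monte Carlo \cite{hbdd}. For sampling with functions that are correct up to a constant factor, Golowich et al.\ \cite{gol} prove upper bounds polynomial in the horizon $t$, and a lower bound of order $\log t/\log\log t$ particles for a class of myopic methods. We know of no earlier lower bound for twisted particle filters that holds across resampling schemes.

We give such a bound and show that it is attained. The relevant quantity is the \emph{information} $\log p(y_{k+1:t}\,|\,X_k)$ along a trajectory drawn from the smoothing distribution. Up to a constant, it is the log-density of the smoother with respect to the filter. Chatterjee and Diaconis \cite{cd} showed that the sample size for importance sampling is exponential in the mean of such a log-density, when the log-density is concentrated. We find that twisting, together with the right resampling, replaces the mean by the standard deviation. The contributions fall into three groups.

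\subsubsection{Theory}
Suppose that the information moves like a random walk with total variance $\Sigma^2$ (Assumption~\ref{ass:rw}), and that the twisting functions are correct to within a factor $e^\delta$. We measure the noise of the estimate by a Kullback--Leibler divergence, scaled to equal the variance of the log-estimate in the lognormal case. Theorem~\ref{thm:lower} shows that, for small $\delta$ and $1\ll\log n\ll\Sigma$, all proposals and unbiased schemes have worst-case noise at least
\[
(1-o(1))\,\frac{\delta^2\Sigma^2}{\log^2n}.
\]
With a smaller constant, the bound holds even if the scheme is designed with full knowledge of the error in the twisting functions. A weaker obstruction, Proposition~\ref{prop:any}, applies to every model.

\subsubsection{Algorithms}
We introduce band resampling, which costs $O(n)$ per step and uses only quantities that the twisted filter already computes. Theorem~\ref{thm:band} shows that it matches the lower bound up to a constant factor, for $\delta\le1$, under a second-moment condition on the proposals and when $\Sigma^2$ is of order $t$. The scheme sometimes gives all $n$ offspring to one particle. This goes against the usual aim of keeping the resampling variance low \cite{dcm,gcw}, and collapse onto one ancestor serves in \cite[Example~7]{fjlm} as an example of a bad unbiased scheme.

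\subsubsection{A solved example}
For a model with delayed measurements and bootstrap proposals, Theorem~\ref{thm:example} shows that the constant $1$ above cannot be raised. It also shows that the two schemes used in \cite{awhp} can do no better, up to a constant, than a single particle until $n$ is exponential in $t$. Finally it finds the optimal rate, $1/\log n$, among schemes that read only the weights.

The rate $1/\log^2n$ is familiar from the Brunet--Derrida correction for branching random walks with selection \cite{bd,bg}. It has the same cause here, namely a random walk confined to a window of width $\log n$, although we use no results from that literature. The construction that attains the exact constant adapts the set-valued dual chains of \cite{pitman,df,mp}.

Section~\ref{sec:problem} sets up the model, and Section~\ref{sec:tpf} recalls twisted particle filters and defines their noise. The lower bounds are in Section~\ref{sec:lower}, band resampling is in Section~\ref{sec:band}, and the example is in Section~\ref{sec:example}. Section~\ref{sec:conclusion} discusses the scope of the results. The proofs are collected in the appendices.

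\section{Problem formulation}\label{sec:problem}

We write $x_{0:k}=(x_0,\dots,x_k)$, $\mu(\varphi)=\int\varphi\,d\mu$ and $\osc\varphi=\sup\varphi-\inf\varphi$. Logarithms are natural unless a base is shown. The letters $c$ and $C$ stand for positive constants that may change between occurrences.

The model is
\[
X_0\sim f_0,\qquad X_k\sim f_k(\cdot\,|\,X_{k-1}),\qquad Y_k\sim g_k(\cdot\,|\,X_k),
\]
and the measurements $y_{0:t}$, $t\ge1$, are fixed. The goal is to estimate $Z=p(y_{0:t})$. Put
\[
\beta_k(x_k)=p(y_{k+1:t}\,|\,x_k),\qquad \beta_t=1,\qquad \beta_{-1}=Z,
\]
where the index $-1$ refers to the empty path. We assume that all $g_k(y_k\,|\,\cdot)$ and $\beta_k$ are positive and finite. Let $\pi$ be the law of $X_{0:t}$ given $y_{0:t}$. Its transitions act on functions of $x_{0:k}$ by
\[
P_k\varphi(x_{0:k-1})=\frac{1}{\beta_{k-1}(x_{k-1})}\int\varphi(x_{0:k})\,g_k(y_k\,|\,x_k)\,\beta_k(x_k)\,f_k(dx_k\,|\,x_{k-1}).
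\]

\section{Twisted particle filters}\label{sec:tpf}

\subsection{Particle filtering and resampling}

We keep the notation of \cite{awhp}. At time $k$ there are particles $\xi_k^1,\dots,\xi_k^n$ with ancestral lines $\Ln_k^i$. The proposal $q_k(\cdot\,|\,x_{0:k-1})$ is equivalent to $f_k(\cdot\,|\,x_{k-1})$ and may depend on all the measurements. The weights are $W_k^i=w_k(\Ln_k^i)$, where $w_k=g_k(y_k\,|\,\cdot)\,df_k/dq_k$. The initial particles are independent draws from $q_0$. For $k\ge0$, uniform random variables $U_k$ determine ancestors $A_k^1,\dots,A_k^n$, and the particles $\xi_{k+1}^i\sim q_{k+1}(\cdot\,|\,\Ln_k^{A_k^i})$ are then drawn independently. We write $\F_k=\sigma(\xi_0,U_0,\dots,U_{k-1},\xi_k)$, take $\F_{-1}$ to be trivial, and denote the law of this untwisted system by $\Prob$.

A \emph{resampling scheme} is any rule that computes $A_k$ from $U_k$ and the history $\F_k$. It is \emph{weight-only} if $A_k=r_k(U_k,W_k)$. The schemes of \cite{awhp} are weight-only, with $r_k$ not depending on $k$. Every scheme in this paper is unbiased, in the following sense taken from \cite{awhp}.

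\begin{assumption}\label{ass:unbiased}
For $0\le k<t$ and $\varphi\ge0$,
\[
\E\Big[\frac1n\sum_i\varphi(\Ln_k^{A_k^i})\,\Big|\,\F_k\Big]=\frac{\sum_iW_k^i\varphi(\Ln_k^i)}{\sum_iW_k^i}.
\]
\end{assumption}

\subsection{Twisting}

Let $\psi_k(x_{0:k})$, $0\le k\le t$, be positive functions. The twisted law $\wt\Prob$ is obtained by reweighting the conditional law of $(U_{k-1},\xi_k)$ given $\F_{k-1}$ in proportion to $\sum_i\psi_k(\Ln_k^i)$, for each $k$. With $\wt V_k^i=\int\psi_{k+1}(\Ln_k^i,x)\,q_{k+1}(dx\,|\,\Ln_k^i)$, the estimate of \cite{awhp} is
\begin{equation}\label{eq:Z}
\wt Z=q_0(\psi_0)\,\frac{\sum_iW_t^i}{\sum_i\psi_t(\Ln_t^i)}\,\prod_{k=0}^{t-1}\frac{\sum_iW_k^i\wt V_k^i}{\sum_i\psi_k(\Ln_k^i)}.
\end{equation}
The optimal twisting functions are $\psi_k^*=w_k\beta_k$. They satisfy
\begin{equation}\label{eq:opt}
\int\psi_k^*\varphi\,dq_k=\beta_{k-1}P_k\varphi,
\end{equation}
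and we denote the law twisted by them by $\Prob^*$.

We call $\phi_k=\psi_k/\psi_k^*$ the \emph{error}, and say that $\psi$ is \emph{$\delta$-accurate} if $\osc\log\phi_k\le\delta$ for every $k$. Multiplying $\psi_k$ by a constant changes nothing, so we may then suppose that $1\le\phi_k\le e^\delta$. We abbreviate $\delta_-=1-e^{-\delta}$ and $\delta_+=e^\delta-1$. Both are $\delta+O(\delta^2)$ for small $\delta$.

\subsection{Noise}

The \emph{noise} of the estimate is
\[
\D=2\,\wt\E\Big[\frac{\wt Z}{Z}\log\frac{\wt Z}{Z}\Big].
\]
This is twice the mean error of the log-likelihood held by a stationary PMCMC chain. If the estimate is lognormal, as in the limit studied in \cite{bdd}, then $\D=\Var(\log\wt Z)$, the usual tuning criterion. In general, Pinsker's and Jensen's inequalities give
\begin{equation}\label{eq:meaning}
\wt\E\big|\wt Z/Z-1\big|\le\sqrt\D,\qquad
\wt\E\big[(\wt Z/Z)^2\big]\ge e^{\D/2},\qquad
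\wt\E\big[(\wt Z/Z)^{1/2}\big]\ge e^{-\D/4}.
\end{equation}

Our analysis takes place under $\Prob^*$, which is the size-biased law behind the extended target of \cite{adh}. Define random probability measures on paths, and their mean square innovations, by
\[
m_k(\varphi)=\frac{\sum_i\psi_k^*(\Ln_k^i)\varphi(\Ln_k^i)}{\sum_i\psi_k^*(\Ln_k^i)},\qquad
v_k(\varphi)=\E^*\big[\big(m_k(\varphi)-m_{k-1}(P_k\varphi)\big)^2\big].
\]
Here $m_{-1}$ is the unit mass on the empty path. The first part of the next result restates Theorems 1 and 2 of \cite{awhp} for our larger class of schemes. All three propositions of the paper are proved in Appendix~\ref{app:props}.

\begin{proposition}\label{prop:basic}
Let $1\le\phi_k\le e^\delta$ for all $k$. Then
\begin{equation}\label{eq:product}
\frac{\wt Z}{Z}=\prod_{k=0}^t\frac{m_{k-1}(P_k\phi_k)}{m_k(\phi_k)}=\frac{d\Prob^*}{d\wt\Prob},
\end{equation}
and the $k$th factor is the density between the $k$th conditional laws. For nonnegative or $\pi$-integrable functions $\varphi$ of $x_{0:k}$,
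\begin{equation}\label{eq:mart}
\E^*[m_k(\varphi)\,|\,\F_{k-1}]=m_{k-1}(P_k\varphi),\qquad \E^*[m_k(\varphi)]=\pi(\varphi).
\end{equation}
Moreover,
\begin{equation}\label{eq:sandwich}
e^{-2\delta}\sum_{k=0}^tv_k(\phi_k)\le\D\le\sum_{k=0}^tv_k(\phi_k).
\end{equation}
\end{proposition}

In particular $\D\le\delta_+^2(t+1)/4$, even with one particle. In the other direction, any functions $F_k$ with values in $[-1,1]$ define a $\delta$-accurate twisting through $\phi_k=1+\delta_+(1+F_k)/2$, and for this twisting
\begin{equation}\label{eq:test}
\D\ge\frac{\delta_-^2}{4}\sum_{k=0}^tv_k(F_k).
\end{equation}

\section{Lower bounds for all resampling schemes}\label{sec:lower}

Resampled particles have equal weights, so their contributions to the future likelihood are proportional to $\beta_k$. A particle whose information is much more than $\log n$ below that of the best one is then negligible. The following statement makes this precise.

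\begin{proposition}\label{prop:window}
For $0\le k<t$ let $\Gamma_k=\log\sum_i\beta_k(\xi_k^{A_k^i})$. Then $m_{k+1}$ is supported on $\{\log\beta_k\le\Gamma_k\}$, and for $u\ge0$,
\[
\E^*\big[m_{k+1}(\log\beta_k<\Gamma_k-\log n-u)\,\big|\,\F_k\big]\le e^{-u}.
\]
\end{proposition}

The population therefore cannot average out an error that varies on a scale much longer than $\log n$ in the information. In any model, this makes the interquartile range of the information a barrier for $\log n$.

\begin{proposition}\label{prop:any}
Suppose that $\pi(\log\beta_k\le a)\ge1/4$ and $\pi(\log\beta_k>a+\log n+3)\ge1/4$ for some $k<t$ and $a\in\mathbb R$. Then there is a $\delta$-accurate error for which one particle gives $\D\le\delta_+^2/4$, while $n$ particles give $\D\ge\delta_-^2/80$ for all proposals and all unbiased schemes.
\end{proposition}

When the information spreads gradually, this loss is incurred over and over. For $0\le k<t$ put $\ell_k=\log\beta_k-\pi(\log\beta_k)$ and $\Delta_k=\ell_k-\ell_{k-1}$, with $\ell_{-1}=0$.

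\begin{assumption}[Random-walk information]\label{ass:rw}
The functions $\log\beta_k$ are $\pi$-integrable, and there are constants $\sigma_k$ and $\rho$ such that, for $0\le k<t$,
\[
P_k\Delta_k=0,\qquad P_k\Delta_k^2=\sigma_k^2,\qquad P_k|\Delta_k|^3\le\rho\,\sigma_k^2 .
\]
\end{assumption}

We write $\Sigma^2=\sum_{k<t}\sigma_k^2=\Var_\pi(\log\beta_{t-1})$. Jensen's inequality gives $\sigma_k\le\rho$. A scalar example is the standard Gaussian random walk whose only measurement, at time $t$, has likelihood proportional to $e^{x_t}$. There $\Delta_k$ is standard normal under $\pi$ and $\Sigma^2=t$. Section~\ref{sec:example} gives an example in which the assumption holds for every data record.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass:rw} hold, and let $n\ge2$ and $0<\delta\le1$. The following hold with constants that depend only on $\rho$.
\begin{enumerate}
\item[(a)] For any proposals and any unbiased scheme there is a $\delta$-accurate twisting such that
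\[
\D\ge\delta_-^2\left[\Big(1-\frac{C}{(\log n)^{1/4}}\Big)\frac{\Sigma^2}{\log^2n}-\frac14\right].
\]
\item[(b)] There is a single $\delta$-accurate error such that, for all proposals and all unbiased schemes with at most $n$ particles,
\[
\wt\E\big[(\wt Z/Z)^{1/2}\big]\le\exp\left\{-\delta^2\Big(\frac{c\,\Sigma^2}{\log^2n}-1\Big)\right\}.
\]
Consequently $\D\ge4\delta^2(c\,\Sigma^2/\log^2n-1)$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:lower} contains the proof. In both parts $\phi_k$ is a smooth function of $\ell_k$ alone, and in (b) it is a constant plus one slow cosine wave.

Part (b) shows that the failure is not caused by rare events. When $\log n\ll\delta\Sigma$, Markov's inequality shows that $\wt Z$ is far below $Z$ with high probability. Also, since $\min(z,z')\le\sqrt{zz'}$, the square of the bound controls the probability that a stationary PMCMC chain accepts a fresh estimate at the same parameter value.

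\begin{remark}\label{rem:apf}
The obstruction comes from Assumption~\ref{ass:unbiased}. The $\psi$-APF \cite{gjl} moves every particle with the kernel proportional to $\psi_kq_k$ and resamples multinomially with weights $W_k^i\wt V_k^i/\psi_k(\Ln_k^i)$, so it does not satisfy that assumption. By the standard telescoping, its estimate divided by $Z$ is the product over $k$ of $n^{-1}\sum_i1/\phi_k(\Ln_k^i)$, each divided by its conditional mean. Each factor has conditional variance at most $\delta_+^2/(4n)$. By \eqref{eq:meaning}, the noise of the $\psi$-APF is at most $\delta_+^2(t+1)/(2n)$ in every model.
\end{remark}

\section{Band resampling}\label{sec:band}

\subsection{The scheme}

Partition the particles into groups. Choose one group with probability proportional to its total weight, and draw all $n$ ancestors independently from that group in proportion to $W_k$. This is unbiased for any $\F_k$-measurable partition. We choose the partition so that the information of the survivors always lies in a narrow band.

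Fix a half-width $L>0$ and define
\begin{equation}\label{eq:levels}
\wt m^i=\frac{W_k^i\wt V_k^i}{\sum_jW_k^j\wt V_k^j},\qquad
\lambda^i=\log\wt V_k^i-\sum_j\wt m^j\log\wt V_k^j.
\end{equation}
In \emph{band resampling} the particles with $|\lambda^i|\le L$ form one group, called the core, and every other particle is a group by itself.

Reweighting by $\sum_s\psi_{k+1}(\Ln_{k+1}^s)$ produces a mixture over $s$ with equal weights, as in \cite{awhp}. In component $s$ the ancestor of particle $s$ has law $\wt m$, and this ancestor determines the group. Algorithm~\ref{alg:band} samples the mixture. The estimate is still \eqref{eq:Z}.

\begin{algorithm}[!t]
\caption{Twisted band resampling and propagation, from time $k$ to time $k+1$}\label{alg:band}
\begin{algorithmic}[1]
\State Compute $\wt m^i$ and $\lambda^i$ from \eqref{eq:levels}
\State Draw $j\sim\wt m$, and draw $S$ uniformly on $\{1,\dots,n\}$
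\State Let $B=\{i:|\lambda^i|\le L\}$ if $|\lambda^j|\le L$, and $B=\{j\}$ otherwise
\State Let $A_k^S=j$, and draw $\xi_{k+1}^S$ from the law proportional to $\psi_{k+1}(\Ln_k^j,x)\,q_{k+1}(dx\,|\,\Ln_k^j)$
\For{$i\ne S$}
\State Draw $A_k^i$ from $B$ in proportion to $W_k$, then draw $\xi_{k+1}^i\sim q_{k+1}(\cdot\,|\,\Ln_k^{A_k^i})$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Noise of band resampling}

The upper bound needs less structure than Assumption~\ref{ass:rw}, but it requires that one smoothing transition can be importance sampled from the proposal.

\begin{assumption}\label{ass:K}
There is a constant $K$ such that $\int(\psi_k^*)^2\,dq_k\le K\beta_{k-1}^2$ for $0\le k\le t$.
\end{assumption}

Equivalently, the $\chi^2$-divergence of $P_k$ from $q_k$ is at most $K-1$. The Gaussian example above has $K=e$ with bootstrap proposals $q_k=f_k$.

\begin{theorem}\label{thm:band}
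Let Assumption~\ref{ass:K} hold. Let $M_k(x_{0:k})$, $0\le k<t$, be a square-integrable martingale under $\pi$ with $\osc(\log\beta_k-M_k)\le b$. If $L'=(1-\delta/2)L-b-\delta>0$, then for every $\delta$-accurate twisting, band resampling gives
\[
\D\le\delta_+^2\left[\frac{e^{2\delta}\Var_\pi(M_{t-1})}{L'^2}+\frac{2Ke^{2L+\delta}(t+1)}{n}\right].
\]
\end{theorem}

Appendix~\ref{app:band} contains the proof. The first term in the bracket bounds the expected number of collapses onto a particle outside the core. The second accounts for ordinary sampling error within the core. If $\osc\log\beta_k\le L-\delta$ for all $k$, as happens for large $L$ in strongly mixing models, then the core contains every particle and the scheme is exactly multinomial resampling.

\subsection{Complexity}

The numbers $\wt V_k^i$ are already needed for \eqref{eq:Z}, so Algorithm~\ref{alg:band} adds $O(n)$ operations per step. The choice $2L=\log n-3\log\log n$ requires no knowledge of the model or of $\delta$.

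Suppose that Assumptions~\ref{ass:rw} and \ref{ass:K} hold, that $\Sigma^2\ge\sigma^2t$ for some $\sigma>0$, and that $\delta\le1$. With this $L$, and with $M_k=\ell_k$ and $b=0$, Theorem~\ref{thm:band} gives
\begin{equation}\label{eq:four}
\D\le(4+o(1))\,\frac{e^{2\delta}\delta_+^2}{(1-\delta/2)^2}\,\frac{\Sigma^2}{\log^2n}\qquad\text{as }n\to\infty,
\end{equation}
uniformly in $t$ and $\delta$ for fixed $K$ and $\sigma$. Combining \eqref{eq:four} with Theorem~\ref{thm:lower}(b) gives the number of particles required.

\begin{corollary}\label{cor:n}
Under these conditions, let $n^*$ be the least $n$ such that every $\delta$-accurate twisting admits an unbiased scheme with $\D\le1$. There are constants depending only on $\rho$, $K$ and $\sigma$ such that, whenever $\delta\Sigma\ge C$,
\[
c\,\delta\Sigma\le\log n^*\le C\,\delta\Sigma .
\]
Band resampling achieves the upper bound.
\end{corollary}

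\section{Application to delayed measurements}\label{sec:example}

Let $\zeta_0,\dots,\zeta_{t-1}$ be independent symbols, uniform on $\{1,2,3\}$. The state stores them, so that $X_k=\zeta_{0:k}$ for $k<t$ and $X_t=X_{t-1}$. Nothing is measured before time $t$, and we set $g_k=1$ for $k<t$. At time $t$ each symbol is reported independently. A report is correct with probability $1/2$ and takes each wrong value with probability $1/4$. We use bootstrap proposals. The likelihood is of course known, $Z=3^{-t}$, and the model serves to compare schemes.

Let the \emph{score} $N_k$ count the symbols among $\zeta_{0:k}$ that match their reports. Then
\[
\beta_k/Z=(3/4)^{k+1}\,2^{N_k},\qquad 0\le k<t.
\]
Matches are independent, with probability $1/3$ under the prior and $1/2$ under $\pi$. For every data record, Assumptions~\ref{ass:rw} and \ref{ass:K} therefore hold with $\rho=1$, $\Sigma^2=t(\log2)^2/4$ and $K=9/8$. The Kullback--Leibler divergence of $\pi$ from the prior is $ht$, where $h=\frac12\log\frac98$.

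For a fixed scheme, let $\overline\D$ be the supremum of $\D$ over all $\delta$-accurate twistings. The next result is proved in Appendix~\ref{app:example}.

\begin{theorem}\label{thm:example}
In this model the following hold, with absolute constants $c$, $C$ and $n_0$.
\begin{enumerate}
\item[(a)] Multinomial and systematic resampling have $\overline\D\ge\delta_-^2(ht-\log n)/12$.
\item[(b)] The infimum over weight-only schemes satisfies
\[
\delta_-^2\Big(\frac{c\,t}{\log(2n)}-1\Big)\le\inf\overline\D\le\frac{C\delta_+^2t}{\log(2n)}.
\]
\item[(c)] For $n\ge n_0$ there is an unbiased scheme with
\[
\overline\D\le\delta_+^2\left[\Big(1+\frac{C\log\log n}{\log n}\Big)\frac{\Sigma^2}{\log^2n}+C\log\log n\right].
\]
\end{enumerate}
Consequently, as $\delta\to0$, $n\to\infty$ and $t/(\log^2n\,\log\log n)\to\infty$, the infimum over all unbiased schemes satisfies
\[
\inf\overline\D=(1+o(1))\,\frac{\delta^2\Sigma^2}{\log^2n}.
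\]
\end{theorem}

Table~\ref{tab} summarizes the comparison. For fixed $\delta>0$, however small, the two standard schemes need $\log n\ge ht-O(1)$. This is the exponent that \cite{cd} gives for importance sampling from the prior with no twisting at all. The weight-only rate is attained by collapsing onto one ancestor at regular intervals of order $\log n$. The scheme in part (c) reads the exact scores. Its purpose is to identify the constant, and it is not offered as a practical method.

\begin{table}[!t]
\caption{The delayed-measurement model with $\delta\le1$. The middle column holds for $n\ge n_0$ and $t\ge C\log^2n$, and the last column for $\delta^2t\ge C$.}\label{tab}
\centering
\begin{tabular}{l|ll}
Method & Worst-case noise & $\log n$ needed for noise at most $1$\\ \hline
Twisted, multinomial or systematic & $\Theta(\delta^2t)$ & at least $ht-O(\delta^{-2})$\\
Twisted, best weight-only scheme & $\Theta(\delta^2t/\log n)$ & $\Theta(\delta^2t)$\\
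Twisted, band or best unbiased scheme & $\Theta(\delta^2t/\log^2n)$ & $\Theta(\delta\sqrt t)$\\
$\psi$-APF (Remark~\ref{rem:apf}) & $O(\delta^2t/n)$ & at most $\log(\delta^2t)+O(1)$
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

The freedom to choose the resampling scheme, opened up in \cite{awhp}, can be worth much more than the gap between multinomial and systematic resampling suggests. Once the scheme may read the numbers $\wt V_k^i$, the particle requirement in our example falls from $\exp(\Omega(t))$ to $\exp(\Theta(\delta\sqrt t))$. No change of proposals or of unbiased resampling lowers the order of that exponent. To reach polynomial cost from twisting functions of fixed accuracy, one must give up Assumption~\ref{ass:unbiased}, as auxiliary particle filters do.

These conclusions concern models in which the information spreads widely. They do not conflict with the $1/n$ rates known under strong mixing, or for fixed $t$ as $n\to\infty$. They are also worst-case statements about the error, and we have not analyzed the particular errors made by Kalman filter linearization. We obtained the exact constant for one model and for schemes fixed before the error is chosen. Its value for general models under Assumption~\ref{ass:rw}, and for schemes that depend on the error, remains open. Band resampling has yet to be tested numerically.

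\appendices
\numberwithin{equation}{section}

\section{Proofs of Propositions \ref{prop:basic}--\ref{prop:any}}\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
Assumption~\ref{ass:unbiased} and \eqref{eq:opt} give, for $k\ge1$,
\begin{equation}\label{eq:norm}
\E\Big[\frac1n\sum_i(\psi_k^*\varphi)(\Ln_k^i)\,\Big|\,\F_{k-1}\Big]=\frac{\sum_iW_{k-1}^i(\beta_{k-1}P_k\varphi)(\Ln_{k-1}^i)}{\sum_iW_{k-1}^i}.
\end{equation}
For $k=0$ the left side is $ZP_0\varphi$. Dividing by the case $\varphi=1$ gives the first identity in \eqref{eq:mart}, and iterating gives the second.

The density of the $k$th conditional law of $\wt\Prob$ with respect to that of $\Prob^*$ is proportional to $m_k(\phi_k)$. By \eqref{eq:mart} it equals $m_k(\phi_k)/m_{k-1}(P_k\phi_k)$. Substituting $q_0(\psi_0)=ZP_0\phi_0$ and $\wt V_k^i=(\beta_kP_{k+1}\phi_{k+1})(\Ln_k^i)$ into \eqref{eq:Z} now gives \eqref{eq:product}.

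It follows that $\D=2\E^*\log(\wt Z/Z)$. For $y,\bar y\in[1,e^\delta]$, Taylor's theorem gives
\[
\log(\bar y/y)=-\frac{y-\bar y}{\bar y}+\frac{(y-\bar y)^2}{2z^2}\quad\text{for some }z\in[1,e^\delta].
\]
Take $y=m_k(\phi_k)$ and $\bar y=m_{k-1}(P_k\phi_k)$. The linear term has mean zero, and summing over $k$ proves \eqref{eq:sandwich}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:window}]
The statement about the support is immediate. Under $\Prob^*$, given $\F_k$ and $U_k$, the new particles have density $e^{-\Gamma_k}\sum_i\psi_{k+1}^*(\Ln_{k+1}^i)$ with respect to the product of their proposals. By \eqref{eq:opt}, the conditional mean of the mass that $m_{k+1}$ gives to particle $i$ is $e^{-\Gamma_k}\beta_k(\xi_k^{A_k^i})$. This is less than $e^{-u}/n$ for each particle in the stated set.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:any}]
Let $F_{k+1}(x_{0:k+1})$ be the indicator of $\log\beta_k(x_k)>a+\log n+3$. Put $F_j=P_{j+1}F_{j+1}$ for $j\le k$ and $F_j=0$ for $j>k+1$, and take $\phi_j=1+\delta_+F_j$. By \eqref{eq:mart}, $(m_j(F_j))_{j\le k+1}$ is a $\Prob^*$-martingale. Hence $\sum_jv_j(\phi_j)=\delta_+^2\Var^*(Y)$, where $Y=m_{k+1}(F_{k+1})\in[0,1]$ has mean at least $1/4$. The upper bound follows from \eqref{eq:sandwich}.

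If $Y>0$ then $\Gamma_k>a+\log n+3$. Proposition~\ref{prop:window} therefore gives
\[
\tfrac14\le\E^*[m_{k+1}(\log\beta_k\le a)]\le\Prob^*(Y=0)+e^{-3}.
\]
Thus $\Prob^*(Y=0)\ge1/5$ and $\Var^*(Y)\ge1/80$. The lower bound follows from \eqref{eq:sandwich}.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Constants in this appendix depend only on $\rho$. For each $0\le k<t$ there is an $\F_k$-measurable interval $J_k$ of length $\log n$ such that $D_k=\operatorname{dist}(\ell_k,J_k)$ satisfies
\begin{equation}\label{eq:window}
\E^*[m_k(D_k)\,|\,\F_{k-1}]\le1+\rho .
\end{equation}
For $k\ge1$, take $J_k=[\Gamma_{k-1}-\log n,\Gamma_{k-1}]-\pi(\log\beta_{k-1})$. Integrating the tail bound in Proposition~\ref{prop:window} shows that $\operatorname{dist}(\ell_{k-1},J_k)$ contributes at most $1$. By \eqref{eq:mart}, $|\Delta_k|$ contributes at most $\sigma_k\le\rho$. For $k=0$ take $J_0=[0,\log n]$, which contains $\ell_{-1}$. We also set $J_{-1}=J_0$, so that $D_{-1}=0$. With fewer than $n$ particles, \eqref{eq:window} holds after lengthening the intervals.

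\subsection*{Part (a)}

We use a smoothed square wave with a random phase. Put $\gamma=(\log n)^{-1/4}$. We may assume that $\gamma\le1/8$, since otherwise the claim is trivial for $C\ge8$. By mollifying a square wave we obtain $F:\mathbb R\to[-1,1]$ with
\[
F(u+1)=-F(u),\qquad F=1\text{ on }[\gamma,1-\gamma],\qquad \|F^{(j)}\|_\infty\le C\gamma^{-j}\quad(j\le3).
\]
Let $L=(\log n)/(1-4\gamma)$, so that $L\ge\gamma^{-4}$. For $\theta\in\mathbb R$ define $F_k^\theta=F(\theta+\ell_k/L)$ for $-1\le k<t$, and $F_t^\theta=0$. The law $\Prob^*$ does not depend on $\theta$.

By \eqref{eq:mart}, $v_k(\varphi)=\E^*[m_k(\varphi)^2-m_{k-1}(P_k\varphi)^2]$. Shifting the index in the first term gives
\begin{equation}\label{eq:tele}
\sum_{k=0}^{t-1}v_k(F_k^\theta)\ge-1+\sum_{k=0}^{t-1}\E^*\big[m_{k-1}(F_{k-1}^\theta)^2-m_{k-1}(P_kF_k^\theta)^2\big].
\end{equation}
Fix $k$. Write $G(\theta)=m_{k-1}(F_{k-1}^\theta)$ and $m_{k-1}(P_kF_k^\theta)=G(\theta)+E(\theta)$. Taylor's theorem and Assumption~\ref{ass:rw} give
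\[
|E|\le\frac{C\sigma_k^2}{\gamma^2L^2},\qquad \Big|E-\frac{\sigma_k^2}{2L^2}G''\Big|\le\frac{C\sigma_k^2}{\gamma^3L^3}.
\]
Therefore $G^2-(G+E)^2=\sigma_k^2L^{-2}(-GG''+O(\gamma))$. The function $G$ has period $2$, so the average of $-GG''$ over $\theta\in[0,2]$ equals the average of $(G')^2$.

Choose $\theta_0$ with $\theta_0+J_{k-1}/L=[2\gamma,1-2\gamma]$. Then $F_{k-1}^{\theta_0}=1$ unless $D_{k-1}>\gamma L$, and hence $G(\theta_0)\ge1-2m_{k-1}(D_{k-1})/(\gamma L)$. Now $G(\theta_0+1)=-G(\theta_0)$, and $(G')^2$ has period $1$. The Cauchy--Schwarz inequality and $x^2\ge2x-1$ give
\[
\frac12\int_0^2(G')^2=\int_{\theta_0}^{\theta_0+1}(G')^2\ge4G(\theta_0)^2\ge4-\frac{16\,m_{k-1}(D_{k-1})}{\gamma L}.
\]
By \eqref{eq:window}, the right side has mean at least $4-C\gamma$. The average of \eqref{eq:tele} over $\theta$ is thus at least $(4-C\gamma)\Sigma^2/L^2-1$. Some $\theta$ does at least as well as the average, and \eqref{eq:test} completes the proof.

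\subsection*{Part (b)}

Let $\kappa\in(0,1/10]$ be a small constant, fixed below, and put $\epsilon=\kappa\delta$ and $\omega=\kappa/\log n$. For $-1\le k<t$ define
\[
F_k=\cos(\omega\ell_k),\qquad H_k=-\tfrac18\cos(2\omega\ell_k),\qquad
\phi_k=1+2\epsilon F_k,\qquad a_k=1+\epsilon F_k+\epsilon^2H_k,
\]
and let $\phi_t=a_t=1$. Then $\osc\log\phi_k\le5\epsilon\le\delta$. The error $\phi$ is the one in the statement. The functions $a_k$ define an auxiliary law $\Prob^a$, twisted by $\psi_k^*a_k$. For $(x,y)\in[-1,1]^2$ let
\[
\Lambda(x,y)=\tfrac12\log(1+2\epsilon x)-\log(1+\epsilon x+\epsilon^2y).
\]
Differentiation gives
\begin{equation}\label{eq:grad}
\partial_x\Lambda=-\epsilon^2(x+O(\epsilon)),\qquad\partial_y\Lambda=-\epsilon^2(1+O(\epsilon)),\qquad\Lambda=O(\epsilon^2).
\end{equation}
Put $z_k=(m_k(F_k),m_k(H_k))$ and $z_{k-1}'=(m_{k-1}(P_kF_k),m_{k-1}(P_kH_k))$. Applying \eqref{eq:product} to both $\phi$ and $a$, and then shifting the index, we obtain
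\begin{align}
\wt\E\big[(\wt Z/Z)^{1/2}\big]=\E^*\big[(Z/\wt Z)^{1/2}\big]
&=\E^a\exp\sum_{k=0}^{t-1}\big[\Lambda(z_k)-\Lambda(z_{k-1}')\big]\nonumber\\
&\le e^{C\epsilon^2}\,\E^a\exp\sum_{k=0}^{t-1}\big[\Lambda(z_{k-1})-\Lambda(z_{k-1}')\big].\label{eq:hell}
\end{align}

Write $z_{k-1}=(x,y)$. Taylor's theorem and Assumption~\ref{ass:rw} give
\[
z_{k-1}-z_{k-1}'=\tfrac12\omega^2\sigma_k^2\,\big(x+O(\omega),\;4y+O(\omega)\big).
\]
Let $s_k=\epsilon^2\omega^2\sigma_k^2/2$ and $R_k=\Var_{m_k}(F_k)\in[0,1]$. The double-angle formula gives $4y=\frac12-m_{k-1}(F_{k-1}^2)$, so $x^2+4y=\frac12-R_{k-1}$. By \eqref{eq:grad} and the mean value theorem,
\begin{equation}\label{eq:drift}
\Lambda(z_{k-1})-\Lambda(z_{k-1}')=-s_k\big(\tfrac12-R_{k-1}+O(\kappa)\big).
\end{equation}

It remains to control $R_k$. We have $R_{-1}=0$. For $k\ge0$ and any $u\in J_k$,
\[
R_k\le m_k\big((F_k-\cos\omega u)^2\big)\le2\omega\big(\log n+m_k(D_k)\big).
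\]
The conditional densities of $\Prob^a$ with respect to $\Prob^*$ are at most $2$, so \eqref{eq:window} gives $\E^a[R_k\,|\,\F_{k-1}]\le C\kappa$. Since $e^u\le1+2u$ on $[0,1]$, it follows that $\E^a[e^{sR_k}\,|\,\F_{k-1}]\le e^{C\kappa s}$ for $s\in[0,1]$. For small $\kappa$ we have $s_k\le1$. Insert \eqref{eq:drift} into \eqref{eq:hell} and condition successively to get
\[
\wt\E\big[(\wt Z/Z)^{1/2}\big]\le\exp\Big\{C\kappa^2\delta^2-\big(\tfrac12-C\kappa\big)\sum_ks_k\Big\},\qquad
\sum_ks_k=\frac{\kappa^4\delta^2\Sigma^2}{2\log^2n}.
\]
Taking $\kappa$ small enough proves the first claim with $c=\kappa^4/8$. The bound on $\D$ follows from \eqref{eq:meaning}.

\section{Proof of Theorem \ref{thm:band}}\label{app:band}

\begin{lemma}\label{lem:var}
Let $(H_i,\Phi_i)$, $1\le i\le n$, be independent pairs, with $H_i>0$ and all $\Phi_i$ in one interval of length $d$. Suppose that $T=\sum_iH_i$ has mean $1$. Under the law reweighted by $T$, the variance of $Y=\sum_iH_i\Phi_i/T$ is at most $2d^2\sum_i\E H_i^2$.
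\end{lemma}

\begin{proof}
Put $s=\sum_i\E H_i^2$ and $\bar Y=\E[TY]$, so that $|Y-\bar Y|\le d$. The variable $Q=T(Y-\bar Y)=\sum_iH_i(\Phi_i-\bar Y)$ has mean zero. Independence gives $\E Q^2\le d^2s$ and $\Var T\le s$. By the Cauchy--Schwarz inequality,
\[
\E[T(Y-\bar Y)^2]=\E Q^2+\E[Q(Y-\bar Y)(1-T)]\le2d^2s.\qedhere
\]
\end{proof}

Fix $0\le k<t$ and condition on $\F_k$. Regard $m=m_k$, $\wt m$, $\lambda$ and $M=M_k$ as measures and functions on $\{1,\dots,n\}$. Let $B_0$ be the core and $O_k$ its complement. Since $\wt V_k^i/\beta_k(\xi_k^i)\in[1,e^\delta]$, we have
\begin{equation}\label{eq:compare}
\osc\log(\wt m/m)\le\delta,\qquad e^{-\delta}m\le\wt m\le e^\delta m,\qquad\osc(M-\lambda)\le b+\delta.
\end{equation}
By \eqref{eq:opt}, under $\Prob^*$ a group $B$ is selected with probability $m(B)$. Given $B$, the law of the new lines is that of $n$ independent draws, reweighted by $\sum_i\psi_{k+1}^*(\Ln_{k+1}^i)$, and
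\begin{equation}\label{eq:group}
\E^*[m_{k+1}(\varphi)\,|\,\F_k,B]=m(P_{k+1}\varphi\,|\,B).
\end{equation}

\emph{Noise in terms of collapses.}
Within the core, the values of $\beta_k$ differ by a factor of at most $e^{2L+\delta}$. By Assumption~\ref{ass:K}, for one untwisted draw from the core the second moment of $\psi_{k+1}^*$ is at most $Ke^{2L+\delta}$ times its squared mean. By Lemma~\ref{lem:var}, the variance of $m_{k+1}(\phi_{k+1})$ given $B=B_0$ is at most $2\delta_+^2Ke^{2L+\delta}/n$. Bound the variance given $\F_k$ by the mean square distance from $m(P_{k+1}\phi_{k+1}\,|\,B_0)$, or from $1$ if the core is empty. This gives
\begin{equation}\label{eq:step1}
v_{k+1}(\phi_{k+1})\le\delta_+^2\Big(\E^*[m_k(O_k)]+\frac{2Ke^{2L+\delta}}{n}\Big).
\end{equation}
Lemma~\ref{lem:var} also gives $v_0(\phi_0)\le2\delta_+^2K/n$.

\emph{Number of collapses.}
Put $M_t=M_{t-1}$. Let $\bar M$ and $\bar\lambda$ be the functions that equal $m(M\,|\,B)$ and $\wt m(\lambda\,|\,B)$, respectively, on each group $B$. By \eqref{eq:group}, the martingale property and \eqref{eq:compare},
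\begin{equation}\label{eq:between}
\Var^*\big(m_{k+1}(M_{k+1})\,\big|\,\F_k\big)\ge\Var_m(\bar M)\ge e^{-\delta}\Var_{\wt m}(\bar M).
\end{equation}
We have $\wt m(\bar\lambda)=0$, and $|\bar\lambda|=|\lambda|>L$ on $O_k$. Hence $\sd_{\wt m}(\bar\lambda)\ge L\,\wt m(O_k)^{1/2}$.

Next, $|m(\lambda\,|\,B_0)-\wt m(\lambda\,|\,B_0)|\le\delta L/2$. To see this, interpolate with the probability measures on $B_0$ proportional to $m^{1-s}\wt m^s$, $0\le s\le1$. The derivative of the mean of $\lambda$ is its covariance with $\log(\wt m/m)$, and the two standard deviations are at most $L$ and $\delta/2$.

With \eqref{eq:compare}, this shows that $\bar M-\bar\lambda$ equals a constant on $B_0$ and is within $b+\delta+\delta L/2$ of that constant on $O_k$. If the core is empty, any value of $\bar M-\bar\lambda$ serves as the constant. Therefore
\[
\sd_{\wt m}(\bar M-\bar\lambda)\le(b+\delta+\delta L/2)\,\wt m(O_k)^{1/2},
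\]
and the triangle inequality gives $\sd_{\wt m}(\bar M)\ge L'\,\wt m(O_k)^{1/2}$. From \eqref{eq:between} and \eqref{eq:compare} we conclude that
\[
v_{k+1}(M_{k+1})\ge e^{-2\delta}L'^2\,\E^*[m_k(O_k)].
\]
Finally, $m_k(M_k)$ is a $\Prob^*$-martingale by \eqref{eq:mart}. Orthogonality of its increments and Jensen's inequality give
\[
e^{-2\delta}L'^2\sum_{k=0}^{t-1}\E^*[m_k(O_k)]\le\Var^*\big(m_t(M_t)\big)\le\Var_\pi(M_{t-1}).
\]
Sum \eqref{eq:step1} over $k$ and apply \eqref{eq:sandwich} to finish the proof.

\section{Proof of Theorem \ref{thm:example}}\label{app:example}

All weights before time $t$ equal $1$. Systematic resampling therefore gives every particle exactly one child, and \eqref{eq:norm} shows that
\begin{equation}\label{eq:density}
\frac{d\Prob^*}{d\Prob}\bigg|_{\F_k}=\frac1{nZ}\sum_i\psi_k^*(\Ln_k^i),\qquad\text{where }\psi_k^*=\beta_k\text{ for }k<t.
\end{equation}
For $k<t$, the ratio $\beta_k/\beta_{k-1}$ is $3/2$ after a match and $3/4$ otherwise. Let $\chi_k=1$ if $\zeta_k$ matches its report and $\chi_k=-1$ otherwise, so that $P_k\chi_k=0$.

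\subsection*{Part (a)}

Fix $0\le k<t$. Let $p^i$ be the mass of particle $i$ under $m_{k-1}$, and put $s_k=\sum_i(p^i)^2$. For $k=0$ we think of $n$ empty paths with $p^i=1/n$ and one child each. Define
\[
H_i=\frac{\beta_k(\xi_k^i)}{\sum_j\beta_{k-1}(\xi_{k-1}^j)},\qquad T_k=\sum_iH_i .
\]
Then $T_k$ is the conditional density of $\Prob^*$ with respect to $\Prob$. For both schemes the $H_i$ are independent under $\Prob$ given $\F_{k-1}$, and their second moments sum to $Ks_k$. Using $\log x\le x-1$,
\[
\E^*[\log T_k\,|\,\F_{k-1}]\le\Var(T_k\,|\,\F_{k-1})\le Ks_k .
\]
On the other hand, $\sum_{k<t}\log T_k\ge m_{t-1}(\log(\beta_{t-1}/Z))-\log n$, and by \eqref{eq:mart} the right side has mean $ht-\log n$. Thus
\begin{equation}\label{eq:ess}
K\sum_{k<t}\E^*s_k\ge ht-\log n .
\end{equation}

Given the ancestors $A^i$, the variables $H_i\chi_k(\xi_k^i)$ are independent under $\Prob$, with mean zero and variance $K(p^{A^i})^2$. Also $T_k\le\frac32\sum_ip^{A^i}$. Hence
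\[
\E^*[m_k(\chi_k)^2\,|\,\F_{k-1}]
=\E\bigg[\frac{(\sum_iH_i\chi_k(\xi_k^i))^2}{T_k}\,\bigg|\,\F_{k-1}\bigg]
\ge\frac{2K}3\,\E\bigg[\frac{\sum_i(p^{A^i})^2}{\sum_ip^{A^i}}\,\bigg|\,\F_{k-1}\bigg].
\]
For systematic resampling the last expectation is $s_k$. For multinomial resampling, symmetry and Jensen's inequality show that it equals
\[
\sum_j(p^j)^2\,\E\bigg[\frac1{p^j+\sum_{i\ge2}p^{A^i}}\,\bigg|\,\F_{k-1}\bigg]\ge\frac{s_k}2 .
\]
In both cases $v_k(\chi_k)\ge K\E^*s_k/3$. Now use \eqref{eq:ess} and \eqref{eq:test}, with $F_k=\chi_k$ for $k<t$ and $F_t=0$.

\subsection*{Part (b)}

For a weight-only scheme the genealogy is independent of the drawn symbols under $\Prob$. Fix $j\le k<t$ and put $z^i=\beta_k(\xi_k^i)/Z$. By \eqref{eq:density},
\[
\E^*[1-m_k(\chi_j)^2]=\frac2n\sum_{i\ne i'}\E\bigg[\frac{z^iz^{i'}}{\sum_lz^l}\,\mathbf 1\{\chi_j(\xi_k^i)\ne\chi_j(\xi_k^{i'})\}\bigg].
\]
The fraction is at most $\frac12(z^iz^{i'})^{1/2}$. The indicator vanishes unless $i$ and $i'$ have distinct ancestors at all times $j,\dots,k$. Given such a genealogy, the mean of $(z^iz^{i'})^{1/2}$ factorizes over time. A shared ancestor contributes $1$, and distinct ancestors contribute $\alpha^2$, where $\alpha=\frac13\sqrt{3/2}+\frac23\sqrt{3/4}<1$. Consequently
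\[
\E^*[1-m_k(\chi_j)^2]\le n\,\alpha^{2(k-j+1)}.
\]
This is at most $1/2$ when $k-j+1=\tau=\lceil\log(2n)/\log\alpha^{-2}\rceil$.

Take $\lfloor t/\tau\rfloor$ disjoint blocks of $\tau$ consecutive times in $\{0,\dots,t-1\}$. Set $F_k=\chi_j$ throughout the block that starts at $j$, and $F_k=0$ outside the blocks. Within a block, $m_k(\chi_j)$ is a martingale started from $m_{j-1}(P_j\chi_j)=0$. Each block therefore contributes at least $1/2$ to $\sum_kv_k(F_k)$, and \eqref{eq:test} gives $\overline\D\ge\delta_-^2\lfloor t/\tau\rfloor/8$.

For the upper bound we may assume $n\ge4$, because $\D\le\delta_+^2(t+1)/4$ always holds. Now let $\tau=\lfloor\frac12\log_2n\rfloor$. At every $\tau$th resampling step give all offspring to one particle, drawn in proportion to the weights. At the other steps use systematic resampling. Scores within a generation differ by at most $\tau$, so each particle has mass at most $2^\tau/n\le n^{-1/2}$ under $m_k$. By Lemma~\ref{lem:var}, a step without a collapse has $v_k(\phi_k)\le2\delta_+^2Kn^{-1/2}$. There are at most $t/\tau$ other steps, and each has $v_k(\phi_k)\le\delta_+^2/4$. The bound follows from \eqref{eq:sandwich}.

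\subsection*{Part (c)}

We arrange that, after reweighting by $\beta_k$, the score of a resampled particle is uniform on an interval. The interval first grows to a length of about $\log_2n$ and then moves rigidly. Let
\[
u_*=\lfloor\log_2n-9\log_2\log_2n\rfloor,\qquad\eta=u_*^{-3},
\]
so that $2^{u_*}u_*^9\le n$. Take $n_0$ large enough that $u_*\ge2$ for all $n\ge n_0$.

\emph{A chain on intervals.}
Let $I=[a,b]$ be an integer interval with $u\le u_*$ points. If $u<u_*$, the kernel $p^*$ sends $I$ to $[a,b+1]$ with probability $(u+1)/(2u)$, and to $[a+1,b]$ with probability $(u-1)/(2u)$. This is the interval dual of simple random walk \cite{pitman,df,mp}. If $u=u_*$, the kernel sends $I$ to $I$ or to $I+1$ with equal probabilities. In both cases a comparison of masses shows that
\begin{equation}\label{eq:dual}
\operatorname{Unif}(I)*\operatorname{Bernoulli}(1/2)=\sum_{I'}p^*(I,I')\operatorname{Unif}(I').
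\end{equation}
Let $\nu_I$ be the law on $I$ proportional to $2^{-j}$, and put $e(I)=\sum_j2^j\nu_I(j)$. Multiplying \eqref{eq:dual} at the point $j$ by $\frac43e(I)2^{-j}$ gives
\begin{equation}\label{eq:dual2}
\nu_I*\operatorname{Bernoulli}(1/3)=\sum_{I'}p(I,I')\,\nu_{I'},\qquad p(I,I')=\frac{4e(I)}{3e(I')}\,p^*(I,I').
\end{equation}
Summing over $j$ shows that $p$ is also a Markov kernel.

\emph{The scheme.}
Start from $I_{-1}=\{0\}$. At time $0\le k<t$, let $\mu=\nu_{I_{k-1}}*\operatorname{Bernoulli}(1/3)$, and let $\hat\mu$ be the empirical law of the scores. Set $\theta_k=1-\eta$ if $\hat\mu\ge(1-\eta)\mu$, and $\theta_k=0$ otherwise.
\begin{enumerate}
\item With probability $\theta_k$ make a \emph{regular move}, drawing $I_k\sim p(I_{k-1},\cdot)$.
\item Otherwise \emph{restart}, setting $I_k=\{j\}$ with $j\sim(\hat\mu-\theta_k\mu)/(1-\theta_k)$.
\item Draw each ancestor independently, by drawing a score from $\nu_{I_k}$ and then a uniform particle with that score.
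\end{enumerate}
Every score in $I_k$ is present in the population. By \eqref{eq:dual2} the score of each ancestor has law $\hat\mu$ given $\F_k$, so the scheme is unbiased.

\emph{The intervals under $\Prob^*$.}
Let $\G_k$ be generated by $\F_k$, $I_k$ and the type of the move, and let $\G_{-1}$ be trivial. Then $\G_{k-1}\subset\F_k\subset\G_k$. Under $\Prob$, given $\G_{k-1}$, the scores at time $k$ are independent with law $\mu$. The sum of $1/\mu(j)$ over the support of $\mu$ is at most $6\cdot2^{u_*}$. Chebyshev's inequality gives
\[
\Prob(\theta_k=0\,|\,\G_{k-1})\le\frac{6\cdot2^{u_*}}{n\eta^2}\le6\eta .
\]
By \eqref{eq:density} at time $k+1$ and \eqref{eq:opt}, the density of $\Prob^*$ on $\G_k$ is $(3/4)^{k+1}e(I_k)$. With \eqref{eq:dual2} this yields
\begin{equation}\label{eq:regular}
\Prob^*(\text{regular move to }I'\,|\,\G_{k-1})=\E[\theta_k\,|\,\G_{k-1}]\;p^*(I_{k-1},I').
\end{equation}
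In particular, each step is a restart with $\Prob^*$-probability at most $7\eta$.

\emph{The noise.}
Fix any error with $1\le\phi_k\le e^\delta$. Let $\Phi_j$ be the average of $P_{k+1}\phi_{k+1}$ over the particles at time $k$ with score $j$, and let $\Phi(I)$ be the average of $\Phi_j$ over $j\in I$. Under $\Prob^*$, given $\G_k$, the variable $m_{k+1}(\phi_{k+1})$ has mean $\Phi(I_k)$. By Lemma~\ref{lem:var} its variance is at most $2\delta_+^2K2^{u_*}/n\le C\delta_+^2\eta$. The same bound holds for $v_0(\phi_0)$.

If $\theta_k>0$, let $c_k$ be the midpoint of the values of $\Phi$ at the one or two possible destinations of a regular move. Otherwise let $c_k=1$. Since $c_k$ is $\F_k$-measurable,
\[
v_{k+1}(\phi_{k+1})\le C\delta_+^2\eta+\E^*\big[(\Phi(I_k)-c_k)^2\big].
\]
There are three cases for $|\Phi(I_k)-c_k|$. After a restart it is at most $\delta_+$. After a regular move from length $u_*$ it is at most $\delta_+/(2u_*)$, because $I$ and $I+1$ differ by exchanging one point. After a regular move from length $u<u_*$ it is at most $\delta_+/u$, because the larger destination adds two points to the smaller one. By \eqref{eq:sandwich},
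\begin{equation}\label{eq:last}
\D\le\delta_+^2\bigg(\frac t{4u_*^2}+C\eta t+\E^*\sum_{k=0}^{t-1}\frac{\mathbf 1\{|I_{k-1}|<u_*\}}{|I_{k-1}|^2}\bigg).
\end{equation}

Split time into runs that begin at time $-1$ or at a restart. The expected number of runs is at most $1+7\eta t$. In each run the length starts at $1$, and once it reaches $u_*$ it stays there. By \eqref{eq:regular}, a given path of $j$ regular moves from length $1$ to length $u<u_*$ has conditional probability at most $u\,2^{-j}$. Simple random walk started at $1$ visits each $u\ge1$ twice on average before it hits $0$. A run therefore spends expected time at most $2u$ at length $u$, and it contributes at most $\sum_{u<u_*}2/u\le C\log u_*$ to the sum in \eqref{eq:last}. We obtain
\[
\overline\D\le\delta_+^2\Big(\frac t{4u_*^2}+\frac{Ct\log u_*}{u_*^3}+C\log u_*\Big).
\]
Since $t/4=\Sigma^2/(\log2)^2$ and $u_*\log2=\log n-O(\log\log n)$, this proves (c). The final statement of the theorem follows by combining (c) with Theorem~\ref{thm:lower}(a).

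\end{document}
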